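# The Value of Channel Foresight in Edge-Cloud Speculative Decoding: Prophet Inequalities for Stationary Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Li, Chen, He and Guo model edge-cloud speculative decoding as a stopping problem. After each draft token, the device observes the network state and decides whether to transmit. They show that a monotone state-dependent threshold is optimal for Markov channels, under further hypotheses on the stopping region. We bound how much any other controller can gain over such thresholds, including a clairvoyant one that knows all future network states. We use their per-round cost ratio, start the round with the channel in steady state, and impose no binding cap on the draft length. On every time-reversible channel, the following rule costs at most twice the clairvoyant optimum plus a logarithmic term: after a short warm-up, transmit once the further computation time exceeds the current round-trip delay. No causal rule improves the factor 2, even on stochastically monotone birth–death channels. For general stationary channels, the best large-delay factor lies between $1/(2\ln 2-1)>2.588$ and $e<2.719$. We also find the large-delay price of monotone thresholds relative to the optimal causal rule. It is exactly 2 on reversible channels, and exactly 4 when one threshold function must serve all stationary channels. The upper bounds need no Markov assumption.

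## I. Introduction

In speculative decoding, a small model drafts tokens and a large model verifies them in one pass [2], [3]. When the two models sit at opposite ends of a network, each verification costs a round trip. If the delay fluctuates, the draft length also determines when the device transmits, and hence which delay it pays.

Sun et al. [1] capture this in a ratio-type stopping problem. Their Proposition 1 gives an optimal rule with one draft-length threshold per network state, where slower states have larger thresholds. Computing these thresholds requires the transition matrix. Their ordering is deduced from a hypothesis on the stopping region, which is itself an output of the dynamic program. This leaves three questions.

- *Q1: How much could channel prediction improve on the optimal rule?*
- *Q2: How much does a monotone threshold lose when the stopping-region hypotheses are dropped?*
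- *Q3: What can a threshold guarantee if it is chosen without a channel model?*

Write $C_{\rm cl}\le C_{\rm opt}\le C_{\rm mon}$ for the best cost per token of clairvoyant rules, causal rules and monotone thresholds. Our results concern the per-round objective of [1], with geometric acceptance, a stationary channel and no binding draft cap.

- *A rule for reversible channels.* An explicit monotone threshold gives $C_{\rm mon}\le 2C_{\rm cl}+O(\log C_{\rm cl})$ at large delay, and $C_{\rm mon}\le 3C_{\rm cl}$ at every delay (Theorem 1). The proof shows that its stopping time has the same law as the integer part of the clairvoyant's normalized round time.
- *A rule for all stationary channels.* A deadline rule gives $C_{\rm opt}\le eC_{\rm cl}+O(\log C_{\rm cl})$ (Theorem 2).
- *Lower bounds for every causal rule.* The factor 2 is necessary on birth–death channels that satisfy the channel assumption of [1]. Without reversibility, a factor of at least $1/(2\ln2-1)$ is necessary (Theorem 3).
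- *Lower bounds for thresholds.* The best monotone threshold can lose a factor approaching 2 to the optimal causal rule on reversible Markov channels. It can lose a factor approaching $4/3$ under the channel assumption of [1] (Theorem 4). No single monotone threshold function achieves a factor below 4 on all stationary channels (Theorem 5).

**Table I. Worst-case ratios at large delay.** An entry is the infimum of the $r$ for which the first cost is at most $r$ times the second, plus a constant independent of the channel.

| Comparison | Reversible channels | Stationary channels |
|---|---|---|
| Optimal causal rule vs. clairvoyant | $2$ | between $2.588$ and $e$ |
| Best monotone threshold vs. optimal causal rule | $2$ | between $2$ and $4$ |
| Best channel-independent monotone threshold vs. optimal causal rule | $2$ | $4$ |

Section II discusses earlier work and Section III sets up the model. Sections IV and V prove the upper and lower bounds. Section VI concludes.

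## II. Related Work

### A. Communication-Aware Drafting

The closest work is [1], whose model we adopt. FlexSpec [4] adapts the draft length to the current channel. Lyu et al. [5] identify the round-trip times at which edge drafting pays off. SpecDec++ [6] and Liu et al. [7] measure the gain of an oracle that knows which tokens will be accepted.

Our oracle knows the future of the channel instead, and our comparisons are worst-case bounds over channel laws.

### B. Prophet Inequalities

A prophet inequality compares a stopping rule with an observer of the whole sequence; see the survey [8]. With a cost per observation, Samuel-Cahn [9] and Kösters [10] bound the *difference* of the two values for bounded i.i.d. rewards. For cost minimization with a fixed horizon, Livanos and Mehta [11] show that no universal ratio exists, even for i.i.d. costs. Correa et al. [12] compare variants with and without commitment and observation costs. The "stationary prophet inequality" of Kessel et al. [13] is a different problem, about selling perishable goods to Poisson buyers.

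We prove ratio bounds for a linear waiting cost and arbitrarily dependent stationary prices, where a rejected price cannot be recalled. We know of no earlier constant-factor bound in this setting.

### C. Ski Rental and Online Bidding

Stopping when the time spent equals the purchase price is the break-even rule of ski rental [14]. Chawla et al. [15, Lemma 3.1] obtain the ratio $e/(e-1)$ for any *non-increasing* price sequence, which covers stopping with recall. Network delays also rise, and Theorem 3 shows that this ratio is then unattainable.

We borrow several other ideas. The geometric deadlines with a random offset in Theorem 2 are the $e$-competitive strategy for online bidding [16]. Time reversal of a stationary input is a standard device in queueing, as in Loynes [17]. Martingales are the usual extremal examples for prophet inequalities [8]. The example in Theorem 3(b) restarts a random walk when it falls to about half of its maximum, in the manner of Azéma and Yor [18].

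## III. System Model and Problem Formulation

### A. Cost-Per-Token Objective

Drafting a token takes time $c_d>0$, and verifying $n$ tokens takes time $(n+1)c_v$ with $c_v\ge0$. Put $a=c_d+c_v$. Tokens are accepted independently with probability $\alpha\in(0,1)$, so a draft of length $n$ yields on average

$$B(n)=\frac{1-\alpha^{n+1}}{1-\alpha}$$

tokens. The parameters $c_d,c_v,\alpha$ are fixed throughout.

After token $n\ge1$ the device observes the state $s_n$, whose mean one-way delay is $d(s_n)\ge0$. Following [1, Definition 1 and Proposition 1], a rule that transmits after $\tau$ tokens has cost

$$C(\tau)=\frac{\mathbb E[a\tau+c_v+2d(s_\tau)]}{\mathbb E[B(\tau)]}. \tag{1}$$

We call $X_n=2d(s_n)/a$ the *price* at time $n$, and define

$$J(\tau)=\mathbb E[\tau+X_\tau],\qquad M=\min_{n\ge1}\,(n+X_n).$$

Both $C(\tau)$ and $J(\tau)$ are taken to be infinite if $\mathbb E\tau=\infty$.

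### B. Channel Model

**Assumption 1 (Stationary Channel).** The process $(s_n)_{n\ge1}$ is stationary and $\mathbb EM<\infty$.

For a finite Markov chain, this says that $s_1$ is drawn from a stationary law. Definition 1 of [1] leaves the initial law unspecified. Section V-D shows that some such assumption is needed.

The channel is *reversible* if $(X_1,\dots,X_n)$ and $(X_n,\dots,X_1)$ have the same law for every $n$. Examples are i.i.d. channels, stationary two-state and birth–death chains, and pointwise functions of a real stationary Gaussian process.

A finite Markov channel is *stochastically monotone* if its states can be ordered so that $d$ is non-decreasing and the rows of the transition matrix increase in the stochastic order. This is Assumption 2 of [1].

### C. Classes of Stopping Rules

**Definition 1.** A *clairvoyant* rule may depend on the whole sequence $(s_n)$. A *causal* rule is a possibly randomized stopping time of that sequence. A *monotone threshold* is a rule

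$$\tau=\min\{n\ge1:n\ge\kappa(s_n)\},$$

where $\kappa$ takes values in $\{1,2,\dots,\infty\}$ and $d(s)<d(s')$ implies $\kappa(s)\le\kappa(s')$.

The subscripts cl, opt and mon denote the infimum of $C$ or $J$ over these three classes. In particular, $J_{\rm cl}=\mathbb EM$.

### D. Reduction to an Additive Objective

For a rule $\tau$ and an integer $k\ge1$, define the rule *with warm-up $k$* by

$$\tau^{(k)}=k-1+\tau(s_k,s_{k+1},\dots).$$

It drafts at least $k$ tokens and belongs to the same class as $\tau$. For a threshold rule, the warm-up adds $k-1$ to every threshold. Let

$$\Phi(z)=z+a\bigl(3+\ln(1+z/a)\bigr).$$

**Lemma 1 (Warm-Up Reduction).** Under Assumption 1, every rule $\tau$ satisfies

$$C(\tau)\ge(1-\alpha)aJ(\tau),\qquad C(\tau^{(k)})\le\frac{a\,(k+J(\tau))}{B(k)}, \tag{2}$$

$$\inf_k C(\tau^{(k)})\le\Phi\bigl((1-\alpha)aJ(\tau)\bigr). \tag{3}$$

If $J(\tau)\le\rho J_{\rm cl}$, then

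$$\inf_k C(\tau^{(k)})\le\min\{(1+\rho)C_{\rm cl},\ \Phi(\rho C_{\rm cl})\}. \tag{4}$$

*Proof.* We may assume $J(\tau)<\infty$. The first bound in (2) follows from $B\le1/(1-\alpha)$. By stationarity, the numerator of $C(\tau^{(k)})$ equals $a(k-1)+c_v+aJ(\tau)$. Its denominator is at least $B(k)$. Since $c_v\le a$, the second bound follows.

For (3), put $y=(1-\alpha)J(\tau)$, $k=\lceil\ln(1+y)/(1-\alpha)\rceil$ and $u=(1-\alpha)k$. Then $\ln(1+y)\le u\le1+\ln(1+y)$ and $\alpha^{k+1}\le e^{-u}$. Hence

$$\frac{C(\tau^{(k)})}{a}\le\frac{u+y}{1-e^{-u}}=y+u+\frac{u}{e^u-1}+\frac{y}{e^u-1}\le y+\ln(1+y)+3.$$

The second term in (4) follows from (3) and $(1-\alpha)aJ_{\rm cl}\le C_{\rm cl}$.

For the first term, take a clairvoyant rule $\sigma$ whose numerator $N$ in (1) is finite, and set $k=\lceil\mathbb E\sigma\rceil$. Then $a(k-1)+c_v\le N$ and $aJ(\tau)\le\rho aJ(\sigma)\le\rho N$. As $B$ is concave and increasing, $B(k)\ge\mathbb EB(\sigma)$. Thus $C(\tau^{(k)})\le(1+\rho)C(\sigma)$. ∎

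For each of the three classes, (2) and (3) give

$$C_\bullet=(1+o(1))\,(1-\alpha)a\,J_\bullet\qquad\text{as }J_\bullet\to\infty, \tag{5}$$

uniformly over channels. At large delay it is therefore enough to compare values of $J$.

## IV. Theoretical Results: Upper Bounds

### A. Reversible Channels

Define the *balance rule*

$$\tau_{\rm bal}=\min\{n\ge1:X_n<n\}.$$

It transmits as soon as $n(c_d+c_v)>2d(s_n)$. With warm-up $k$, it is the monotone threshold $\kappa(s)=k+\lfloor2d(s)/a\rfloor$.

**Theorem 1 (Reversal Identity).** Under Assumption 1, suppose that the channel is reversible. Then $\tau_{\rm bal}$ has the same law as $\lfloor M\rfloor$, and $J(\tau_{\rm bal})\le2J_{\rm cl}$. Consequently,

$$C_{\rm mon}\le\min\{3C_{\rm cl},\ \Phi(2C_{\rm cl})\}.$$

*Proof.* Prices are non-negative, so $i+X_i\ge n+1$ holds automatically for $i>n$. Hence, for every integer $n\ge0$,

$$\{M\ge n+1\}=\{X_i\ge n+1-i\ \text{ for }1\le i\le n\}. \tag{6}$$

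On the other hand,

$$\{\tau_{\rm bal}>n\}=\{X_i\ge i\ \text{ for }1\le i\le n\}.$$

Reversing $(X_1,\dots,X_n)$ turns one event into the other, so they have equal probability. This proves the identity in law.

The price at stopping is less than $\tau_{\rm bal}$. Therefore $J(\tau_{\rm bal})\le2\mathbb E\tau_{\rm bal}\le2\mathbb EM$. Now apply (4). ∎

The channel law enters the rule only through the warm-up, and the warm-up used in (3) is logarithmic in $J$. If $k$ is fixed in advance, (2) still gives

$$C(\tau_{\rm bal}^{(k)})\le\frac{2}{1-\alpha^{k+1}}\,C_{\rm cl}+ak \tag{7}$$

on every reversible channel.

The identity also makes the clairvoyant benchmark observable. The mean draft length of $\tau_{\rm bal}$ is within 1 of $J_{\rm cl}$.

### B. General Stationary Channels

Without reversibility, the event (6) can still be shifted in time. The next rule uses only such shifts.

**Algorithm 1 (Deadline Rule $\tau_{\rm dl}$).**

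1. Draw $\xi$ uniformly from $[0,1)$.
2. Set $\ell_i=\lfloor e^{i+\xi}\rfloor$, $t_0=0$ and $t_{i+1}=t_i+\ell_i$ for $i\ge0$.
3. Phase $i$ consists of the times $t_i<n\le t_{i+1}$. In phase $i$, transmit as soon as $n+X_n<t_{i+1}+1$.

**Theorem 2 (Stationary Channels).** Under Assumption 1,

$$J(\tau_{\rm dl})\le eJ_{\rm cl},\qquad J(\tau_{\rm bal})\le4J_{\rm cl}.$$

Consequently,

$$C_{\rm opt}\le\min\{(1+e)C_{\rm cl},\ \Phi(eC_{\rm cl})\},\qquad C_{\rm mon}\le\min\{5C_{\rm cl},\ \Phi(4C_{\rm cl})\}.$$

*Proof.* Fix $\xi$. Let $F_i$ be the event that no time in phase $i$ passes the test in step 3. It is defined whether or not the rule reaches that phase. By stationarity and (6),

$$\Pr(F_i)=\Pr(M\ge\ell_i+1)\le\Pr(M>e^{i+\xi}).$$

These probabilities tend to zero, so the rule stops almost surely. If it stops in phase $j$, then $F_0,\dots,F_{j-1}$ all occur and it pays less than $1+\ell_0+\dots+\ell_j$. Thus

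$$\tau_{\rm dl}+X_{\tau_{\rm dl}}\le1+e^{\xi}+\sum_{i\ge0}e^{i+1+\xi}\,\mathbf 1_{F_i}.$$

Take expectations, average over $\xi$, and use $M\ge1$:

$$J(\tau_{\rm dl})\le e+e\int_0^\infty e^t\Pr(M>e^t)\,dt=e+e\,\mathbb E[M-1]=e\,\mathbb EM.$$

For the balance rule, $\tau_{\rm bal}>2n$ implies $X_{n+i}\ge n+i\ge n+1-i$ for $1\le i\le n$. By stationarity and (6), $\Pr(\tau_{\rm bal}>2n)\le\Pr(M\ge n+1)$. Hence

$$J(\tau_{\rm bal})\le2\,\mathbb E\tau_{\rm bal}\le4\sum_{n\ge0}\Pr(\tau_{\rm bal}>2n)\le4\,\mathbb EM.$$

The bounds on $C$ follow from (4). ∎

In particular, (7) holds on every stationary channel with 4 in place of 2. Also, $J_{\rm cl}\le J_{\rm opt}\le J_{\rm mon}\le4J_{\rm cl}$, so these three values tend to infinity together.

Theorem 3 of [1] shows that only the mean delay matters when the draft length is committed in advance. Theorem 2 gives a counterpart for sequential observation: at large delay, the single statistic $\mathbb E\min_n(n+X_n)$ determines the optimal cost to within a factor $e$.

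## V. Theoretical Results: Lower Bounds

All examples in this section are finite-state Markov channels. The controller sees the full state. Except in Section V-C, it may also be tuned to the transition matrix.

### A. Value of Channel Foresight

We build channels on which $n+X_n$ is a submartingale. Waiting then cannot reduce $J$ for a causal rule, while a clairvoyant can use brief dips in the price. The next lemma lets us treat these dips as instantaneous.

**Lemma 2 (Two Time Scales).** Let $Q$ be a finite irreducible transition matrix with stationary law $\nu$. Let $f,w\ge0$ be functions of the state with $w\not\equiv0$ and $f\le w+Qf$.

For $L\ge1$, define a stationary channel as follows. State $s$ has price $Lf(s)$. The chain takes a $Q$-step with probability $1/(2+Lw(s))$ and otherwise stays put.

Let $\pi^*$ be the law proportional to $\nu w$. For a $Q$-chain $(Z_j)_{j\ge0}$, put

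$$W_j=\sum_{i<j}w(Z_i),\qquad Y_j=f(Z_j)+W_j.$$

Then

$$\lim_{L\to\infty}\frac{J_{\rm opt}}L=\sum_s\pi^*(s)f(s),\qquad \limsup_{L\to\infty}\frac{J_{\rm cl}}L\le\sum_s\pi^*(s)\,\mathbb E_s\Bigl[\inf_jY_j\Bigr].$$

*Proof.* The stationary law of the channel is proportional to $\nu(s)(2+Lw(s))$, and it converges to $\pi^*$. The expected one-step change of price in state $s$ is

$$\frac{L\,(Qf-f)(s)}{2+Lw(s)}\ge-1.$$

So $n+X_n$ is a submartingale with bounded increments. Optional stopping gives $J_{\rm opt}=1+\mathbb EX_1$, which proves the first claim.

Now condition on the path $Z$ of $Q$-steps. The channel enters $Z_j$ at expected time $1+2j+LW_j$. Therefore

$$\mathbb E[M\mid Z]\le1+L\inf_j\,(Y_j+2j/L).$$

The infimum is at most $\max f$ and decreases to $\inf_jY_j$ as $L\to\infty$. Bounded convergence proves the second claim. ∎

**Theorem 3 (Lower Bounds for All Causal Rules).** For every $\varepsilon>0$, there are finite stationary Markov channels of each of the following kinds, with $C_{\rm cl}$ arbitrarily large.

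(a) A stochastically monotone birth–death channel with $C_{\rm opt}\ge(2-\varepsilon)\,C_{\rm cl}$.

(b) A channel with $C_{\rm opt}\ge\bigl(\frac1{2\ln2-1}-\varepsilon\bigr)\,C_{\rm cl}$.

*Proof.* Fix integers $2\le H_0\le H$. The states are pairs $(h,i)$ with $H_0\le h\le H$ and $0\le i\le h$. Call $(h,h)$ a *top state*. The matrix $Q$ makes the following moves.

- From $(h,i)$ with $0<i<h$, it moves to $(h,i\pm1)$ with probability $1/2$ each.
- From $(h,h)$, it moves to $(\min\{h+1,H\},\,h-1)$.
- From $(h,0)$, it *resets* to $(H_0,1)$.

Let $f(h,i)=i$, and let $w$ be the indicator of the top states. Then $Q$ is irreducible and $f\le w+Qf$, so Lemma 2 applies. Until the first reset, $Y$ does not change on steps out of top states, and all its other steps are fair $\pm1$ steps.

*The minimum of $Y$.* Start at $(h,h)$ and consider two cases:

- $h=H$, in which case set $g=1$;
- $2h\le H$, in which case set $g=2$.

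In both cases, a visit to a top state before the first reset with $W_j=m\le h$ has $Y_j=h+gm$.

Fix an integer $z$ with $0<z<h$, and stop when $Y$ first hits $z$ or $h+gz$. The counter $W$ can pass from $z$ to $z+1$ only by leaving a top state at which $Y=h+gz$. So before stopping we have $W_j\le z$ and $f(Z_j)=Y_j-W_j>0$, and no reset occurs. The gambler's ruin formula gives

$$\Pr\Bigl(\inf_jY_j>z\Bigr)\le\frac{h-z}{h+(g-1)z}.$$

This bound also holds for $z=0$, and it decreases in $z$. The infimum is an integer in $[0,h]$, so summing over $z$ gives

$$\mathbb E_{(h,h)}\Bigl[\inf_jY_j\Bigr]\le1+\gamma_gh,\qquad \gamma_g=\int_0^1\frac{1-u}{1+(g-1)u}\,du. \tag{8}$$

Here $\gamma_1=1/2$ and $\gamma_2=2\ln2-1$.

*Part (a).* Take $H_0=H$. The channel is a birth–death chain on $\{0,\dots,H\}$ with increasing prices. It stays put with probability at least $1/2$, so it is stochastically monotone. The law $\pi^*$ is concentrated on the single top state. By Lemma 2 and (8),

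$$\liminf_{L\to\infty}\frac{J_{\rm opt}}{J_{\rm cl}}\ge\frac{H}{1+H/2},$$

which tends to 2 as $H\to\infty$.

*Part (b).* Take $H_0=2$. Then $\pi^*(h,h)$ is proportional to the expected number $v_h$ of visits to $(h,h)$ between consecutive resets.

After a reset, the chain reaches $(2,2)$ before the next reset with probability $1/2$. From $(h,h)$ with $h<H$, it reaches $(h+1,h+1)$ before a reset with probability $(h-1)/(h+1)$. From $(H,H)$, it returns there before a reset with probability $(H-1)/H$. Hence

$$v_h=\frac1{h(h-1)}\quad(2\le h<H),\qquad v_H=\frac1{H-1}.$$

It follows that $\sum_hhv_h\ge\ln H$. Use (8) for $h\le H/2$, and the bound $\inf_jY_j\le h$ for larger $h$. This gives

$$\sum_hv_h\,\mathbb E_{(h,h)}\Bigl[\inf_jY_j\Bigr]\le\sum_{2\le h\le H/2}\frac{1+\gamma_2h}{h(h-1)}+\sum_{H/2<h<H}\frac1{h-1}+2=\gamma_2\ln H+O(1).$$

By Lemma 2, $\liminf_{L\to\infty}J_{\rm opt}/J_{\rm cl}\ge1/\gamma_2-o(1)$ as $H\to\infty$.

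In both parts, choose $H$ large and then let $L\to\infty$. Then $J_{\rm opt}$ and $J_{\rm cl}$ tend to infinity, and (5) transfers the ratios to $C$. ∎

This answers **Q1** exactly for reversible channels, and to within about 5% for all stationary channels. Part (b) shows that the factor 2 fails without reversibility, whatever causal rule is used.

### B. Price of Monotone Thresholds

A moderate delay may be persistent, in which case the device should transmit. It may also be a step on the way to a low delay, in which case the device should wait. A monotone threshold must treat the two situations almost alike.

**Theorem 4 (Lower Bounds for Monotone Thresholds).** For every $\varepsilon>0$, there are finite, stationary, reversible Markov channels of each of the following kinds, with $C_{\rm opt}$ arbitrarily large.

(a) A channel with $C_{\rm mon}\ge(2-\varepsilon)\,C_{\rm opt}$.

(b) A stochastically monotone three-state channel with $C_{\rm mon}\ge(4/3-\varepsilon)\,C_{\rm opt}$.

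*Proof of (a).* Fix $p\in(0,1)$, put $q=1-p$, and fix an integer $R\ge1$. Let $G$ satisfy $\Pr(G\ge b)=q^b$ for integers $b\ge0$, and put $U=\min\{G,R\}$. The channel has two parts, each of stationary mass $1/2$, and depends on a large integer $L$.

- The *frozen part* has absorbing states with prices $0,L,\dots,RL$. Its price is distributed as $LU$.
- The *moving part* is a birth–death chain on $\{0,\dots,2R\}$, where state $i$ has price $Li$. State $2R$ moves down with probability $\eta=1-q^{1/L}$ and otherwise stays. State $2R-1$ moves up with probability $L^{-1/2}$ and otherwise down. State $0$ moves up. All other states take fair $\pm1$ steps.

The channel is reversible. Asymptotic notation below refers to $L\to\infty$ with $p$ and $R$ fixed. Since $\eta L^{1/2}\to0$, detailed balance shows that the moving part starts at $2R$ with probability $1-o(1)$.

*The optimal rule.* From $2R-1$, the chain hits $\{0,2R\}$ in $O(1)$ expected steps, and it hits $2R$ first with probability $O(L^{-1/2})$. So the mean time to reach $0$ from any state of the moving part is at most $(1+o(1))/\eta\le(1+o(1))L/p$. Also $\mathbb EU\le1/p$. Stopping at once in the frozen part, and waiting for state $0$ in the moving part, gives

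$$J_{\rm opt}\le(1+o(1))\,L/p. \tag{9}$$

*A monotone threshold.* Let $\kappa_0\le\dots\le\kappa_{2R}$ be its thresholds in the moving part. For integers $b\ge0$, set

$$\theta_b=\#\{0\le i<R:\kappa_i\le bL\}.$$

Suppose the moving part starts at $2R$ and stays there exactly through time $T$. Then $G'=\max\{b:T>bL\}$ has the law of $G$. If the rule stops by time $T$, it pays the price $2RL$. Otherwise it stops after time $G'L$. If also $\theta_{G'}\ge1$, it stops no later than the first visit to state $\theta_{G'}-1$, and the chain cannot skip that state. In all cases,

$$\tau+X_\tau\ge L\bigl(\min\{G',R\}+\theta_{G'}-1\bigr).$$

In the frozen state of price $Li$ with $i\ge1$, monotonicity gives $\tau\ge\kappa_{i-1}$. Moreover, $\kappa_{i-1}>bL$ holds exactly when $\theta_b<i$. Hence

$$\tau+X_\tau\ge L\bigl(i-1+\#\{b\ge0:\theta_b<i\}\bigr),$$

and this also holds trivially for $i=0$. Averaging the two parts,

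$$J(\tau)\ge(1-o(1))\,\frac L2\Bigl[2\,\mathbb EU-2+\sum_{b\ge0}\bigl(\Pr(U>\theta_b)+pq^b\theta_b\bigr)\Bigr]. \tag{10}$$

For integers $0\le\theta\le R$, we have $\Pr(U>\theta)\ge q^{\theta+1}-q^{R+1}$. Bernoulli's inequality, valid for every integer exponent, gives $q^{\theta-b}\ge1-p(\theta-b)$. Therefore

$$\Pr(U>\theta)+pq^b\theta\ \ge\ q\,(q^\theta+pq^b\theta)-q^{R+1}\ \ge\ q^{b+1}(1+pb)-q^{R+1}.$$

Apply this to the terms $b<R$ of (10), and drop the remaining terms. The resulting lower bound on the bracket does not depend on the threshold. As $R\to\infty$, it tends to

$$\frac{2q}{p}-2+\frac{q(1+q)}{p}.$$

Divide by (9). Letting $L\to\infty$, then $R\to\infty$, then $p\to0$, our lower bound on $J_{\rm mon}/J_{\rm opt}$ tends to 2. Now apply (5). ∎

*Proof of (b).* Give states $1,2,3$ the prices $0,\ 2L,\ 2L+1$. From state 1 or 2, the next state is 1 with probability $1/L$ and is 2 otherwise. State 3 is absorbing and has stationary mass $1/2$. This channel is reversible and stochastically monotone. Waiting in state 2 and stopping elsewhere gives $J_{\rm opt}\le3L/2+1$.

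Consider a monotone threshold of finite cost, and put $t=\kappa(2)\le\kappa(3)<\infty$. In state 3 it pays at least $t+2L$. In the class $\{1,2\}$, let $T$ be the first time in state 1. There the rule pays on average at least

$$\mathbb E\min\{T,t\}+2L\Pr(T>t)=L+L(1-1/L)^t\ge2L-t.$$

Hence $J_{\rm mon}\ge2L$. Let $L\to\infty$ and apply (5). ∎

Together with Theorem 1, part (a) answers **Q2** for reversible channels. Part (b) shows that the stopping-region hypotheses of [1, Proposition 1] cannot simply be removed, because the channel assumption alone does not imply its conclusion.

### C. Thresholds Chosen Without a Channel Model

**Theorem 5 (Optimality of the Factor 4).** Let $\kappa$ be a fixed non-decreasing function of the price, and let $\tau_\kappa=\min\{n\ge1:n\ge\kappa(X_n)\}$. Suppose there are constants $r,c\ge0$ such that $C(\tau_\kappa)\le rC_{\rm opt}+c$ on every finite stationary Markov channel. Then $r\ge4$.

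*Proof.* Suppose $r<4$. By (2) and (3), after increasing $r$ slightly and changing $c$, we have

$$J(\tau_\kappa)\le rJ_{\rm opt}+c \tag{11}$$

on all these channels, still with $r<4$. We use *cyclic* channels, which run periodically through a fixed list of prices from a uniformly random position. The state is the position, so a causal rule knows all future prices.

Let $\theta(n)$ be the least non-negative integer $x$ with $\kappa(x)>n$, or $\infty$ if there is none. Then $\theta$ is non-decreasing. An integer price $x$ is accepted at time $n$ exactly when $x<\theta(n)$.

*Step 1: $\theta(n)=O(n)$.* Let $x<\theta(n)$ be a non-negative integer. Take a cycle with one zero and $2n-1$ copies of $x$. With probability at least $1/2$, the first $n$ prices all equal $x$, so $J(\tau_\kappa)\ge x/2$. Since $J_{\rm opt}\le2n$, (11) gives $x\le4rn+2c$.

*Step 2: a cycle that follows the threshold.* Fix an integer $L\ge1$ and let $R=\lceil\sqrt L\rceil$. The cycle lists $\theta(1),\dots,\theta(L)$, followed by the descending prices

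$$\lfloor\theta(L)(R-i)/R\rfloor,\qquad i=1,\dots,R.$$

Each step of the descent lowers the price by at most $\Delta=\theta(L)/R+1=O(\sqrt L)$.

Start at position $u\le L$. The rule sees the price $\theta(v)$ at time $v-u+1\le v$, and rejects it. It therefore reaches position $L$ at time $t=L-u+1$. From then on it accepts every price below $\theta(t)$. If $\theta(t)\ge1$, it stops during this descent at a price of at least $\theta(t)-\Delta$. In every case, it pays at least $t+\theta(t)-\Delta$.

From position $u$, the optimal rule can stop at once or wait for the final zero. It pays at most $\min\{\theta(u),L-u\}+R+1$. From a position on the descent it pays at most $R$. Summing over starting positions, (11) gives

$$\sum_{t=1}^L\bigl(t+\theta(t)\bigr)\le r\sum_{u=1}^L\min\{\theta(u),L-u\}+O(L^{3/2}). \tag{12}$$

*Step 3: averaging over scales.* Multiply (12) by $L^{-3}$ and sum over $L\le N$. The error terms add up to $O(1)$. Put

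$$S_N=\sum_{t=1}^N\frac{t+\theta(t)}{2t^2}.$$

We have $\sum_{L=t}^NL^{-3}\ge\frac1{2t^2}-\frac1{2N^2}$. By Step 1, the left side is therefore at least $S_N-O(1)$.

For the right side, use $\sum_{L\ge m}L^{-3}\le\frac1{2(m-1)m}$ for $m\ge2$. Writing $\theta=\theta(u)$,

$$\sum_{L\ge u}\frac{\min\{\theta,L-u\}}{L^3}=\sum_{y=1}^{\theta}\sum_{L\ge u+y}\frac1{L^3}\le\frac{\theta}{2u(u+\theta)}\le\frac14\cdot\frac{u+\theta}{2u^2}.$$

The last step is $4u\theta\le(u+\theta)^2$. Thus $S_N\le(r/4)S_N+O(1)$. Since $S_N\ge\frac12\ln N$ is unbounded, this contradicts $r<4$. ∎

By Theorem 2, the balance rule with a fixed warm-up $k$ has factor $4/(1-\alpha^{k+1})$, which tends to 4 as $k$ grows. On reversible channels, (7) and Theorem 4(a) give the corresponding value 2. This answers **Q3**.

### D. Role of the Assumptions

*Stationarity is needed.* Start in a state of price $L$. Move to an absorbing state of price $L^2$ with probability $1/L$, and otherwise to an absorbing state of price 0. This chain is stochastically monotone. Its price is a bounded martingale, so every causal rule has $J\ge L$ and $C\ge(1-\alpha)aL$. A clairvoyant achieves $J\le3$ and $C\le3a+c_v$. The ratio is unbounded.

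*Observing the state is needed.* Let the prices be i.i.d., equal to $0$ or $L$ with equal probability. Then $J_{\rm opt}\le2$, while every fixed draft length has $C\ge(1-\alpha)aL/2$.

*The gaps require delays that can fall quickly.* If $X_{n+1}\ge X_n-1$ always holds, then $M=1+X_1$. By (4), the best fixed draft length then costs at most $\Phi(C_{\rm cl})$.

*A large draft cap does not affect Theorems 3 and 4.* Suppose all prices are at most $\bar x$. Only rules with $J\le1+\bar x$ matter for the infima of $J$. Forcing such a rule to stop by time $K$ preserves its class. By Markov's inequality, it raises $J$ by at most $\bar x(1+\bar x)/K$. So each example persists under every sufficiently large cap $K_{\max}$.

*Reducibility is not essential in Theorem 4.* Replace the transition matrix $P$ by $(1-\delta)P+\delta\mathbf 1\pi$, where $\pi$ is the chosen stationary law. This makes the chain irreducible and aperiodic, and it preserves $\pi$, reversibility and stochastic monotonicity. Each optimum with horizon $K$ is a minimum of finitely many polynomials in $\delta$. The truncation bound above is uniform in $\delta$. Hence $J_{\rm opt}$ and $J_{\rm mon}$ are continuous at $\delta=0$, and the gaps persist for small $\delta$.

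## VI. Conclusion

We studied the per-round stopping model of [1] with a stationary channel and no binding draft cap. At large delay, perfect prediction of a reversible channel is worth at most a factor 2, and this factor is sharp. A threshold that compares computation time with the current round-trip delay attains it. The same rule attains the factor 4 on all stationary channels, which is optimal among channel-independent monotone thresholds.

Two constants for general stationary channels remain undetermined. The worst-case value of foresight lies in $[1/(2\ln2-1),\,e]$, and the price of a monotone threshold tuned to the channel lies in $[2,4]$. Our results also do not cover multi-round models in which a transmission decision changes the law of the state at the start of the next round.
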